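\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Hard}{\mathcal{H}}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\yes}{\mu_{\mathrm{yes}}}
\newcommand{\no}{\mu_{\mathrm{no}}}
\newcommand{\accept}{\textsf{Accept}}
\newcommand{\reject}{\textsf{Reject}}
\DeclareMathOperator{\cor}{cor}

\title{Quadratic sample--memory trade-offs for testing\\ decomposable properties in the streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
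We ask how many samples a one-pass tester with $m$ bits of memory needs for a property of distributions over $[n]$ that decompose into $L$ nearly flat or light intervals. Roy and Vasudev state a bound of $O(nL/m)$ at constant distance, while their lower bound is only nearly linear in $n/m$. For all sufficiently large $L\le n$, we show that there is such a property whose sample complexity is $\tilde\Theta(L^2/m+L)$, at every fixed distance $\epsilon\le10^{-3}$ and for all $m\ge C_\epsilon\log^3L$. At $L=n$, the trade-off $nL/m$ is therefore attained up to logarithmic factors. This property is obtained by a random construction. We also prove a lower bound of $\tilde\Omega(L^2/m)$ for an explicit convex property: having small collision probability and fooling a fixed family of low-degree polynomial tests.
\end{abstract}

\section{Introduction}
A tester for a property $\mathcal P$ of distributions over $[n]$ receives independent samples from an unknown distribution. It must decide whether the distribution lies in $\mathcal P$ or is $\epsilon$-far from $\mathcal P$ in total variation distance. For constant $\epsilon$, $O(n)$ samples always suffice, because the tester can learn the distribution. A tester that reads its samples once and keeps only $m\ll n$ bits cannot store what it would learn, so this argument fails.

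Roy and Vasudev (\cite{RV23}) study such testers for $(\gamma,L)$-decomposable properties, whose members split into $L$ intervals that are each light or nearly flat. They state a bound of $O(nL\log(1/\epsilon)/(m\epsilon^9))$ samples for $\log n/\epsilon^4\le m\le O(\sqrt{n\log n}/\epsilon^3)$, without counting the space needed to check the learned distribution. Their lower bound is inherited from uniformity testing and does not grow with $L$. They ask whether the dependence on $m$ in their trade-offs can be improved.

For large $L$, the quantity $nL/m$ far exceeds the number of samples needed to learn the distribution, which suggests that the factor $L$ might be an artifact. In this work we show that a trade-off of this size does occur.

\subsection{Related work}
Diakonikolas et al (\cite{DGKR19}) prove that a uniformity tester with $S$ samples and $m$ bits has $Sm=\Omega(n/\epsilon^2)$, and $Sm=\Omega(n\log n/\epsilon^4)$ in a restricted range. Canonne and Yang (\cite{CY24}) give simpler testers for uniformity and closeness, and Berg et al (\cite{BOS22}) study uniformity testing with unlimited samples. At constant distance, uniformity and closeness can be tested with $\tilde O(n)$ samples and logarithmic memory. The branching program method of Raz (\cite{Raz17}) has been extended to testing problems (\cite{GKR20,PGVSV}). Those results concern high-dimensional domains that are larger than the number of samples.

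Two lines of work are closer to ours. Dagan and Shamir (\cite{DS18}) prove $Sm=\tilde\Omega(k/\rho^2)$ for detecting one of $k$ uncorrelated perturbations of size $\rho$, when $\rho$ is polynomially small. Raz and Zhan (\cite{RZ20}) and Dinur (\cite{Din24}) prove $Sm=\tilde\Omega(n^2)$ for computing parity or majority from random pairs $(i,x_i)$; see Garg et al (\cite{GSV26}) for recent work in that model. The bounds of \cite{DS18,RZ20,Din24} exceed the domain size, but they rely on separating distributions at distance at most $\rho$ or $1/n$. To our knowledge, no earlier result shows that an explicit property needs $n^{1+\Omega(1)}$ samples at constant distance when the tester has polylogarithmic memory.

We borrow several ideas. Summing many vectors of bounded independence and replacing them one at a time comes from the pseudorandom generators of Kane (\cite{Kan11}) and Chattopadhyay et al (\cite{CHHL19}). Cutting a stream into blocks held by different players is standard (see \cite{DS18}), and Lemma~\ref{lem:few} plays the role of the main inequality of \cite{DS18}. Lemma~\ref{lem:level} is a form of the level-$d$ inequality (\cite{OD14}). Its case $d=1$ is familiar from distributed estimation (\cite{BHO20}).

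\subsection{Our results}
We count every bit that the tester carries from one sample to the next. Our lower bounds hold at distance $\epsilon=10^{-3}$, and hence at all smaller distances, for one-pass testers with unlimited computation.
\begin{itemize}
\item For all large $L\le n$, there is a $(\gamma,L)$-decomposable property that needs $\tilde\Omega(L^2/m+L)$ samples. It can be tested with $\tilde O(L^2/m+L)$ samples when $\epsilon$ is fixed and $m\ge C_\epsilon\log^3L$ (Theorems~\ref{thm:tight} and~\ref{thm:decomp}). The property is defined by $O(L^2)$ randomly chosen sign vectors.
\item For all large $L\le n$, there is an explicit convex $(\gamma,L)$-decomposable property with $Sm=\Omega(L^2/\log^9L)$ (Theorems~\ref{thm:explicit} and~\ref{thm:decomp}). The same argument applies to the distributions on an $n$-point Boolean cube that have at most twice the uniform collision probability and fool polynomials of a fixed degree $a\ge4$ with a specified error $\tilde\Theta(n^{-1/2})$. Testing this property needs $Sm=\tilde\Omega(n^{2-9/(2^a-1)})$.
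\end{itemize}
Taking $L=n$ and $m=n^{1/4}$ shows that $nL/m$ cannot be replaced by $nL^{1-\delta}/m$ or $nL/m^{1+\delta}$ for any fixed $\delta>0$, even for explicit convex properties. No lower bound on $Sm$ that holds for all $m$ can exceed $O(n^2)$, since the histogram of $O(n)$ samples fits in $O(n)$ bits.

Our hard distributions are sums of nearly $n$ perturbations, each of size about $n^{-1/2}$. Together these move the distribution by a constant distance. To replace them one at a time, we need each replacement to change the acceptance probability by only about $1/n$. We get this accuracy by approximating a stopped likelihood ratio with a low-degree polynomial.

\section{Notation and Preliminaries}
Until Section~\ref{sec:decomp}, $n$ is a sufficiently large power of two and $q=\log_2n$. The domain is $[2n]$, identified with $[n]\times\cube$, and $\U$ is its uniform distribution. We write $D[f]=\E_{x\sim D}f(x)$, and $\|D\|_2^2=\sum_xD(x)^2$ for the collision probability. For $\theta\in[-1,1]^n$ and $z\in\mathbb R^n$, let
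\[
D_\theta(i,b)=\frac{1+b\theta_i}{2n},\qquad f_z(i,b)=bz_i .
\]
Then $D_\theta[f_z]=\langle\theta,z\rangle/n$ and $\U[f_z]=0$.

\begin{definition}[Streaming tester]
An $(S,m)$-algorithm reads $S$ independent samples from $D$ once and keeps a state of $m\ge1$ bits. Each new state is an arbitrary function of the time, the old state, the sample and a random string. The output is a function of the last state and the random string. It is an $\epsilon$-tester for $\mathcal P$ if it accepts each $D\in\mathcal P$, and rejects each $D$ with $d_{TV}(D,\mathcal P)>\epsilon$, with probability at least $2/3$.
\end{definition}

\begin{definition}[Decomposable property \cite{CDGR18}]
A property is $(\gamma,L)$-decomposable if, for each of its members $D$, the domain splits into at most $L$ intervals $I$, each satisfying $D(I)\le\gamma/L$ or $\max_ID\le(1+\gamma)\min_ID$.
\end{definition}

Let $\mu_0$ be the uniform distribution on $\cube^n$. A distribution on a cube is $\ell$-wise independent if any $\ell$ coordinates are uniform. For $k$ a power of two and $\ell\le k$, let $\Code(k,\ell)\subseteq\cube^k$ consist of the vectors $((-1)^{\mathrm{Tr}\,h(x)})_{x\in\mathbb F_k}$, where $h\in\mathbb F_k[x]$ has degree less than $\ell$. It has at most $k^\ell$ elements, and by interpolation its uniform distribution is $\ell$-wise independent.

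We use the hypercontractive inequality (\cite[Chapter 9]{OD14}). If $h$ is a real function on the uniform cube with homogeneous parts $h^{=d}$, and $p\ge2$, then
\begin{equation}\label{eq:hyper}
\|h\|_{L^p}^2\le\sum_d(p-1)^d\|h^{=d}\|_{L^2}^2 .
\end{equation}
It limits what a short message can reveal about the monomials $y^A=\prod_{i\in A}y_i$.

\begin{lemma}\label{lem:level}
Let $y$ be uniform on a cube, and let $\sigma$ be a randomized function of $y$ with at most $2^m$ values. Then $\E\sum_{|A|=d}\E[y^A\mid\sigma]^2\le2(2m)^d$ for every $d\ge1$.
\end{lemma}
\begin{proof}
Let $\omega_a=\Pr[\sigma=a]>0$, and let $h$ be the density of $y$ given $\sigma=a$. Take $p=2m$, with conjugate exponent $p'$. Since $\E h=1$ and $0\le h\le1/\omega_a$, we have $\|h\|_{L^{p'}}\le\omega_a^{-1/p}$. By H\"older's inequality and \eqref{eq:hyper},
\[
\|h^{=d}\|_{L^2}^2=\E[h\,h^{=d}]\le\omega_a^{-1/p}p^{d/2}\|h^{=d}\|_{L^2}.
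\]
So $\|h^{=d}\|_{L^2}^2\le(2m)^d\omega_a^{-1/m}$. Average over $a$, and use $\sum_a\omega_a^{1-1/m}\le(2^m)^{1/m}=2$.
\end{proof}

\section{From the streaming model to noisy protocols}
This section contains the steps that are common to both lower bounds.

\subsection{The hard distributions}
Let $\phi(x)=\frac12\max(-1,\min(1,x))$. Given a distribution $\mu$ on $\cube^n$ and an integer $R$, draw $z^1,\dots,z^R$ independently from $\mu$ and set
\[
w=\frac{z^1+\dots+z^R}{\sqrt R},\qquad\theta_i=\phi(w_i).
\]
We write $\Hard(\mu,R)$ for the law of the random distribution $D_\theta$. The function $f_w$ will certify that $D_\theta$ is far from our properties.

\begin{lemma}\label{lem:far}
Let $\mu$ be pairwise independent. With probability $1-O(1/n)$, every distribution $D'$ with $\|D'\|_2^2\le1/n$ and $D'[f_w]\le1/10$ satisfies $d_{TV}(D_\theta,D')\ge1/800$.
\end{lemma}
\begin{proof}
The $w_i$ are pairwise independent, with $\E w_i^2=1$, $\E w_i^4\le3$ and $\E w_i^8\le105$. Since $2x\phi(x)=\min(x^2,|x|)\ge x^2-x^4/6$, we have $\E[w_i\phi(w_i)]\ge1/4$. By Chebyshev's inequality, with probability $1-O(1/n)$,
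\[
D_\theta[f_w]=\frac1n\sum_iw_i\phi(w_i)\ge\frac15\qquad\text{and}\qquad\sum_xf_w(x)^4=2\sum_iw_i^4\le8n .
\]
Let $\Delta=D_\theta-D'$. We always have $\|D_\theta\|_2^2\le1/n$, and both vectors are nonnegative, so $\|\Delta\|_2^2\le2/n$. H\"older's inequality with exponents $2,4,4$ gives
\[
\frac1{10}\le\sum_x|\Delta(x)|^{1/2}|\Delta(x)|^{1/2}|f_w(x)|\le\|\Delta\|_1^{1/2}(2/n)^{1/4}(8n)^{1/4}=2\|\Delta\|_1^{1/2}.
\]
Hence $\|\Delta\|_1\ge1/400$.
\end{proof}

\subsection{Replacing one vector at a time}
When all but one of the vectors $z^s$ are fixed, a block of samples gives only a very noisy view of the remaining one. The next definition describes this situation.

\begin{definition}[Noisy protocol]
An $(r,t,m,\rho)$-protocol has $r$ players and fixed sets $I_1,\dots,I_r\subseteq[n]$ of size at most $t$. On input $z\in\cube^n$, player $j$ receives $y_j\in\cube^{I_j}$. All the bits $y_{j,i}$ are independent, and $\E y_{j,i}=\rho z_i$. In turn, each player $j$ announces $\pi_j\in\{0,1\}^m$, a randomized function of $y_j$ and the earlier messages $\pi_{<j}$. We write $P_z$ for the law of the transcript $\pi$, and $P_\mu=\E_{z\sim\mu}P_z$.
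\end{definition}

\begin{lemma}\label{lem:hybrid}
Let $R\ge q^2$ and $\rho=q/\sqrt R$, and let $t,B\in[n]$. Suppose that $d_{TV}(P_\mu,P_\nu)\le1/(10R)$ for every $(r,t,m',\rho)$-protocol with $rm'\le B$. If the acceptance probabilities of an $(S,m)$-algorithm under $\Hard(\mu,R)$ and $\Hard(\nu,R)$ differ by at least $1/4$, then $S>t$ and $Sm>tB/2$.
\end{lemma}
\begin{proof}
Suppose that $S\le t$ or $Sm\le tB/2$. Cut the stream into $r=\lceil S/t\rceil$ blocks of length at most $t$. Player $j$ will run the algorithm on block $j$ and announce its state, except that the last player announces the output. If $S\le t$, this takes a single message of $m'=1$ bit. Otherwise $m'=m$ and $rm\le2Sm/t$. In both cases $rm'\le B\le n$.

Under any $D_\theta$, the indices $i$ of the samples $(i,b)$ are uniform and independent. The probability that some index occurs $q$ or more times in some block is at most $rn\binom tqn^{-q}\le n^2/q!=o(1)$. Fix an index sequence for which this does not happen, and fix the random string of the algorithm. Let $I_j$ be the set of indices in block $j$.

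Change the laws of $z^1,\dots,z^R$ from $\mu$ to $\nu$ one at a time. In one such step, fix all the vectors except the one being changed, and call that one $z$. Then $\theta_i$ is a function of $z_i$ alone, and its two values differ by at most $1/\sqrt R$.

For $i\in I_j$, let $K_{\pm}$ be the joint law of the signs attached to index $i$ in block $j$ when $z_i=\pm1$. There are at most $q$ such signs and $1+b\theta_i\ge1/2$, so $|\ln(K_+/K_-)|\le2q/\sqrt R=2\rho$. Let
\[
K=\frac{K_++K_-}2,\qquad\psi=\frac{K_+-K_-}{K_++K_-}=\tanh\Big(\frac12\ln\frac{K_+}{K_-}\Big).
\]
Then $|\psi|\le\rho$ and $\E_K\psi=0$, so $K\cdot(1+y_{j,i}\psi/\rho)$ is a probability distribution. Player $j$ draws the signs from it, independently for each $i$. Averaged over $y_{j,i}$, their law is $K\cdot(1+z_i\psi)=K_{z_i}$, so the simulation is exact.

Each step therefore changes the acceptance probability by at most $1/(10R)$. The total change is at most $1/10+o(1)<1/4$, a contradiction.
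\end{proof}

\subsection{The likelihood ratio of a transcript}\label{sec:lr}
Fix a protocol. Let $P_0$ and $\E_0$ refer to the experiment in which all the $y_j$ are uniform. Let $e_d(zy_j)$ be the $d$th elementary symmetric polynomial in $(z_iy_{j,i})_{i\in I_j}$, and define
\begin{gather*}
\Lambda_j(z)=\prod_{i\in I_j}(1+\rho z_iy_{j,i}),\qquad g_{j,d}(z)=\rho^d\,\E_0[e_d(zy_j)\mid\pi_{\le j}],\\
g_j(z)=\E_0[\Lambda_j(z)\mid\pi_{\le j}]=1+\sum_{d\ge1}g_{j,d}(z)\ge0 .
\end{gather*}
By Bayes' rule, $g_j(z)=P_z(\pi_j\mid\pi_{<j})/P_0(\pi_j\mid\pi_{<j})$. Hence $G(z)=\prod_jg_j(z)$ is the density of $P_z$ with respect to $P_0$. For a fixed transcript, $g_{j,d}$ is a polynomial of degree at most $d$ in $z$. For $d\ge1$ we have $\E_0[g_{j,d}(z)\mid\pi_{<j}]=0$.

Given a parameter $W\ge2$, define
\[
v_{j,d}(z)=\E_0[g_{j,d}(z)^2\mid\pi_{<j}],\qquad v_j(z)=\sum_{d\ge1}(2W^2)^dv_{j,d}(z).
\]
For every $\pi_{<j}$, Jensen's inequality and Lemma~\ref{lem:level} give, respectively,
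\begin{equation}\label{eq:levels}
v_{j,d}(z)\le(\rho^2t)^d\ \text{ for all }z,\qquad\E_{z\sim\mu_0}v_{j,d}(z)\le2(2\rho^2m)^d .
\end{equation}

A function $\tau(\pi)\in\{0,\dots,r\}$ is \emph{predictable} if each event $\{\tau\ge j\}$ is determined by $\pi_{<j}$. Suppose that $Y_j\ge0$ is determined by $\pi_{\le j}$, that $a_j\ge0$ is determined by $\pi_{<j}$, and that $\E_0[Y_j\mid\pi_{<j}]\le1+a_j$. The partial products of $Y_je^{-a_j}$ form a supermartingale, so
\begin{equation}\label{eq:super}
\E_0\prod_{j\le\tau}Y_j\le e^a\qquad\text{if }\sum_{j\le\tau}a_j\le a\text{ for every transcript.}
\end{equation}

For predictable $\tau$, complex $\zeta$ and an integer $\ell\ge1$, write
\[
\prod_{j\le\tau}\Big(1+\sum_{d\ge1}\zeta^dg_{j,d}(z)\Big)=\sum_{d\ge0}\zeta^dG_d^\tau(z),\qquad G^\tau=\sum_dG_d^\tau=\prod_{j\le\tau}g_j,\qquad Q^\tau=\sum_{d\le\ell}G_d^\tau .
\]
The product has mean $1$ for every $\zeta$, so $\E_0G^\tau(z)=\E_0Q^\tau(z)=1$. We omit the superscript when $\tau=r$. The next lemma shows that stopping makes the terms of high degree small.

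\begin{lemma}\label{lem:stop}
Fix $z$ and a predictable $\tau$ with $\sum_{j\le\tau}v_j(z)\le1$ for every transcript. Then
\[
\|G^\tau(z)-Q^\tau(z)\|_{L^2(P_0)}\le2W^{-\ell},\qquad\|Q^\tau(z)\|_{L^2(P_0)}\le3 .
\]
\end{lemma}
\begin{proof}
Let $|\zeta|=W$. By the Cauchy--Schwarz inequality, $|\sum_{d\ge1}\zeta^dg_{j,d}|^2\le\sum_{d\ge1}(2W^2)^dg_{j,d}^2$. The sum on the left has conditional mean zero, so $Y_j=|1+\sum_{d\ge1}\zeta^dg_{j,d}|^2$ satisfies $\E_0[Y_j\mid\pi_{<j}]\le1+v_j$. By \eqref{eq:super}, $\E_0|\sum_d\zeta^dG_d^\tau|^2\le e$.

Averaging over the circle $|\zeta|=W$ gives $\sum_dW^{2d}\E_0(G_d^\tau)^2\le e$. Thus $\|G_d^\tau\|_{L^2(P_0)}\le\sqrt e\,W^{-d}$. Both claims follow from the triangle inequality, since $G_0^\tau=1$ and $W\ge2$.
\end{proof}

\section{Testing pseudorandomness in the streaming model}
In this section we prove the explicit lower bound. For a finite family $\F$ of functions $[2n]\to[-1,1]$, let $\beta_\F=\sqrt{\ln(40|\F|)/n}$ and
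\[
\mathcal P_\F=\big\{D:\ \|D\|_2^2\le1/n\ \text{ and }\ |D[f]-\U[f]|\le\beta_\F\text{ for all }f\in\F\big\}.
\]
This is a convex property. Up to a constant, $\beta_\F$ is the error that a union bound guarantees for the uniform distribution on a random half of the domain. We first show that bounded independence fools noisy protocols.

\begin{lemma}\label{lem:fool}
Let $\mu$ be $2\ell$-wise independent and $W\ge6$. If
\[
r\le W^\ell,\qquad4W^3\rho^2t\le1,\qquad128\,\ell\,W^6\rho^2rm\le1,
\]
then every $(r,t,m,\rho)$-protocol has $d_{TV}(P_\mu,P_{\mu_0})\le13W^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\nu$ be $\mu$ or $\mu_0$, and let $\mathcal B$ be the event $\sum_jv_j(z)>1$. We claim that, for every fixed transcript,
\begin{equation}\label{eq:bad}
\Pr_{z\sim\nu}[\mathcal B]\le W^{-2\ell}.
\end{equation}
Let $V_d=\sum_jv_{j,d}$. On $\mathcal B$, some $d\ge1$ has $V_d(z)>(4W^2)^{-d}$. This cannot happen for $d>\ell$, since \eqref{eq:levels} gives $V_d\le W^\ell(4W^3)^{-d}$.

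For $d\le\ell$, let $p=\lfloor\ell/d\rfloor$, so that $\ell/2\le dp\le\ell$. The polynomial $V_d^p$ has degree at most $2\ell$, so it has the same mean under $\mu$ and $\mu_0$. Moreover, $V_d$ is a nonnegative combination of squares of polynomials of degree at most $d$. The triangle inequality, \eqref{eq:hyper} and \eqref{eq:levels} give
\[
\|V_d\|_{L^p}\le(2p-1)^d\,\E_{\mu_0}V_d\le(2\ell)^d\cdot2r(2\rho^2m)^d\le(8\ell\rho^2rm)^d .
\]
By Markov's inequality,
\[
\Pr_\nu[V_d>(4W^2)^{-d}]\le(32\ell W^2\rho^2rm)^{dp}\le(4W^4)^{-\ell/2}=2^{-\ell}W^{-2\ell}.
\]
Summing over $d\le\ell$ proves \eqref{eq:bad}.

For each $z$, let $\tau$ be the largest $j'\le r$ with $\sum_{j\le j'}v_j(z)\le1$. It is predictable, and outside $\mathcal B$ we have $G=G^\tau$ and $Q=Q^\tau$. For a fixed transcript, the unstopped $Q$ is a polynomial of degree at most $\ell$ in $z$. By \eqref{eq:bad} and \eqref{eq:hyper},
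\[
\E_{\mu_0}[Q^2\mathbf 1_{\mathcal B}]\le\|Q\|_{L^4}^2W^{-\ell}\le(3/W)^\ell\,\E_{\mu_0}Q^2\le\tfrac12\E_{\mu_0}Q^2 .
\]
Therefore $\E_\nu Q^2=\E_{\mu_0}Q^2\le2\E_{\mu_0}(Q^\tau)^2$, and Lemma~\ref{lem:stop} gives $\E_0\E_\nu Q^2\le18$.

Now draw $\pi\sim P_0$ and $z\sim\nu$ independently. Since $G\ge0$ and $\E G=\E Q=1$,
\[
\E|G-Q|=2\E(Q-G)_+\le2\E|Q^\tau-G^\tau|+2\E[|Q|\mathbf 1_{\mathcal B}]\le(4+2\sqrt{18})W^{-\ell}\le13W^{-\ell}.
\]
Finally, $\E_\mu Q=\E_{\mu_0}Q$ for every transcript. Hence $d_{TV}(P_\mu,P_{\mu_0})=\frac12\E_0|\E_\mu G-\E_{\mu_0}G|\le13W^{-\ell}$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $10\le\ell\le n/2$ and $\log_2|\F|\le n^{1/10}$. Suppose that $\F$ contains $f_z$ for every $z$ in the support of some $2\ell$-wise independent distribution $\mu$ on $\cube^n$. Then every $(S,m)$-algorithm that is a $10^{-3}$-tester for $\mathcal P_\F$ satisfies
\[
Sm=\Omega\left(\frac{n^{2-9/\ell}}{\ell\,\log^4n\,\log^2|\F|}\right).
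\]
\end{theorem}
\begin{proof}
Let $R=\lfloor1/(100\beta_\F^2)\rfloor=\Theta(n/\log|\F|)$.

\textbf{Yes instances.} Under $\Hard(\mu_0,R)$, the $\theta_i$ are independent and have mean zero. The difference
\[
D_\theta[f]-\U[f]=\frac1n\sum_i\theta_i\,\frac{f(i,1)-f(i,-1)}2
\]
is an average of independent mean-zero terms in $[-\frac12,\frac12]$. By Hoeffding's inequality, $D_\theta\notin\mathcal P_\F$ with probability at most $2|\F|e^{-2n\beta_\F^2}<1/100$.

\textbf{No instances.} Under $\Hard(\mu,R)$, every $f_{z^s}$ lies in $\F$. So every $D'\in\mathcal P_\F$ has $D'[f_w]\le\sqrt R\,\beta_\F\le1/10$. By Lemma~\ref{lem:far}, $d_{TV}(D_\theta,\mathcal P_\F)\ge1/800$ with probability $1-o(1)$.

The acceptance probabilities of a tester under the two laws thus differ by at least $1/4$. Set
\[
\rho=\frac q{\sqrt R},\qquad W=6n^{1/\ell},\qquad t=\Big\lfloor\frac1{4W^3\rho^2}\Big\rfloor,\qquad B=\Big\lfloor\frac1{128\ell W^6\rho^2}\Big\rfloor .
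\]
The support of $\mu$ has at least $2^{2\ell}$ points, so $\ell\le n^{1/10}$. Hence $\ell W^6\rho^2=O(q^2n^{-1/5})=o(1)$, and $t,B\in[n]$. Lemma~\ref{lem:fool} applies to every $(r,t,m',\rho)$-protocol with $rm'\le B$, and $13W^{-\ell}\le1/(10R)$. Lemma~\ref{lem:hybrid} now gives $Sm>tB/2=\Omega(R^2/(\ell W^9q^4))$.
\end{proof}

\noindent\textbf{Examples.} Let $\F=\{f_z:z\in\Code(n,2\ell)\}$, so that $|\F|\le n^{2\ell}$. For constant $\ell\ge10$, the property has polynomially many explicit constraints and needs $Sm=\tilde\Omega(n^{2-9/\ell})$. For $\ell=q$, it needs $Sm=\Omega(n^2/\log^9n)$.

Alternatively, identify $[2n]$ with $\mathbb F_2^{q+1}$, and let $\F$ consist of $(-1)^h$ for all polynomials $h$ of degree at most a constant $a\ge4$. The values of a random such polynomial on $\mathbb F_2^q$ are $(2^{a+1}-1)$-wise independent, because the dual Reed--Muller code has distance $2^{a+1}$. Taking $\ell=2^a-1$ gives $Sm=\tilde\Omega(n^{2-9/(2^a-1)})$.

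\section{Testing a property with a tight trade-off}
We now construct a property whose constraints fall into only $n^2$ groups, so that a tester can afford to search among them. Bounded independence is used within each group.

Let $k$ be the power of two with $q^2\le k<2q^2$, and split $[n]$ into equal parts $J_1,\dots,J_k$. For $x\in\cube^n$ and $c\in\cube^k$, let $x\circ c$ be obtained by multiplying the coordinates of $x$ in $J_h$ by $c_h$, for each $h$. Set
\[
\Code=\Code(k,q),\qquad N=n^2,\qquad R=\lfloor n/q^2\rfloor,\qquad\alpha=1/20,\qquad\beta=\alpha/\sqrt R .
\]
Note that $|\Code|=2^{O(q\log q)}$. For a list $X=(x^1,\dots,x^N)$ of vectors in $\cube^n$, define
\begin{gather*}
\cor_u(D)=\max_{c\in\Code}|D[f_{x^u\circ c}]|,\qquad M_D(\lambda)=|\{u\in[N]:\cor_u(D)>\lambda\}|,\\
\mathcal P_X=\big\{D:\ \|D\|_2^2\le1/n\ \text{ and }\ M_D(\lambda)\le\alpha^2/\lambda^2\text{ for all }\lambda\ge\beta\big\}.
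\end{gather*}

\subsection{The tester}
Fix $\epsilon\in(0,1/2)$, let $\xi=\epsilon/10$, and let $C$ be a large constant depending on $\epsilon$. The list $X$ is part of the description of the property and is read-only. If $\hat D$ is the empirical distribution of a batch of samples, then $\cor_u(\hat D)$ can be computed from $k$ counters. Counter $h$ holds the sum of $bx^u_i$ over the samples $(i,b)$ with $i\in J_h$. This takes $O(q^3)$ bits for each $u$.

\begin{algorithm}[ht]
\caption{Streaming Correlation Count}\label{alg:test}
\SetKwInOut{Input}{Input}
\Input{Sample access to $D$, distance $\epsilon$, memory $m\ge C_\epsilon q^3$}
Draw $Cn$ pairs of samples. \reject\ if more than a $(1+\epsilon/2)/n$ fraction of the pairs collide\;
\For{each $j\ge0$ with $\lambda_j=\beta(1+\xi)^j\le1$}{
Draw $T_j=\lceil CqN\lambda_j^2\rceil$ independent uniform indices $u\in[N]$, in groups of at most $\Theta(m/q^3)$\;
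For each group in turn, read $\lceil Cq^2/\lambda_j^2\rceil$ fresh samples, with empirical distribution $\hat D$, and count the indices in the group with $\cor_u(\hat D)>(1+\xi/2)\lambda_j$\;
\reject\ if the total count exceeds $(1+\xi)p_jT_j$, where $p_j=\alpha^2/(N\lambda_j^2)$\;
}
\accept
\end{algorithm}

\begin{lemma}\label{lem:upper}
For every $X$, every fixed $\epsilon\in(0,1/2)$ and every $m\ge C_\epsilon q^3$, Algorithm~\ref{alg:test} is an $\epsilon$-tester for $\mathcal P_X$. It uses $m$ bits and $O(n^2q^7/m+n)$ samples.
\end{lemma}
\begin{proof}
There are $O(q)$ rounds and polynomially many indices. By Hoeffding's inequality and a union bound over the indices and $\Code$, with probability $1-o(1)$ all estimates in each round $j$ have error at most $\xi\lambda_j/2$. In that case every counted index has $\cor_u(D)>\lambda_j$, and every drawn index with $\cor_u(D)>\lambda_{j+1}$ is counted. Note also that $p_jT_j\ge C\alpha^2q$.

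\textbf{Completeness.} Let $D\in\mathcal P_X$. By a Chernoff bound, Line 1 rejects with probability at most $1/10$. Since $M_D(\lambda_j)/N\le p_j$, a Chernoff bound and a union bound show that the loop rejects with probability $o(1)$.

\textbf{Soundness.} Let $d_{TV}(D,\mathcal P_X)>\epsilon$. Then $D'=(1-\epsilon)D+\epsilon\,\U$ is not in $\mathcal P_X$. Suppose first that $\|D'\|_2^2>1/n$. Since $\|D\|_2^2=1/(2n)+\|D-\U\|_2^2$, and likewise for $D'$, we get $\|D\|_2^2>(1+\epsilon)/n$. Line 1 then rejects with probability at least $9/10$.

Otherwise, as $\cor_u(D')=(1-\epsilon)\cor_u(D)$, some $\lambda\ge\beta$ has $M_D(\lambda/(1-\epsilon))>\alpha^2/\lambda^2$. This count is positive, so $\lambda/(1-\epsilon)<1$. Choose $j$ with $(1+\xi)\lambda\le\lambda_j<(1+\xi)^2\lambda$. Then $\lambda_{j+1}\le\lambda/(1-\epsilon)$, so $M_D(\lambda_{j+1})/N>(1+\xi)^2p_j$. By a Chernoff bound, round $j$ rejects with probability $1-o(1)$.

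\textbf{Space and samples.} The algorithm stores the counters of one group at a time, and $O(q^2)$ further bits. Round $j$ uses $O((T_jq^3/m+1)\,q^2/\lambda_j^2)=O(Nq^6/m+q^2/\lambda_j^2)$ samples. Summing over $j$ and using $q^2/\beta^2=O(n)$ gives the bound.
\end{proof}

\subsection{Lower bound for testing the property}
Let $\no$ be the law of $x^u\circ c$ when $u\in[N]$ and $c\in\Code$ are uniform and independent. Define $\yes$ in the same way, with $c$ uniform on $\cube^k$. We begin by choosing the list.

\begin{lemma}\label{lem:list}
There is a list $X$ with the following properties.
\begin{enumerate}
\item[(a)] For all distinct $u_1,\dots,u_n\in[N]$ and all $c^1,\dots,c^n\in\cube^k$, the matrix with rows $x^{u_l}\circ c^l$ has squared operator norm at most $32nq^2$.
\item[(b)] A draw from $\Hard(\yes,R)$ lies in $\mathcal P_X$ with probability $1-o(1)$.
\item[(c)] A draw from $\Hard(\no,R)$ has distance at least $1/800$ from $\mathcal P_X$ with probability $1-o(1)$.
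\end{enumerate}
\end{lemma}
\begin{proof}
Choose $X$ uniformly. By Markov's inequality, it suffices to show that each failure has probability $o(1)$ over both $X$ and the draw.

For (a), each matrix $A$ in question has independent uniform signs. The unit sphere has a $1/4$-net of size at most $9^n$, and $\|A\|\le2\max a^{\top}Aa'$ over pairs from the net (\cite[Section 4.4]{Ver18}). By Hoeffding's inequality, $\|A\|^2>32nq^2$ with probability at most $81^ne^{-4nq^2}$. There are at most $(N2^k)^n\le2^{n(2q+2q^2)}$ matrices, so a union bound applies.

For (b) and (c), write $z^s=x^{u_s}\circ c^s$ for the $R$ vectors of the draw. The $u_s$ are distinct with probability at least $1-R^2/N=1-o(1)$. Condition on all the pairs $(u_s,c^s)$, with distinct $u_s$. Over the choice of $X$, the $z^s$ are then independent and uniform.

In case (c) every $c^s$ lies in $\Code$, so every $D'\in\mathcal P_X$ satisfies
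\[
D'[f_w]\le\frac1{\sqrt R}\sum_s\cor_{u_s}(D')\le\frac1{\sqrt R}\Big(R\beta+\int_\beta^\infty\frac{\alpha^2}{\lambda^2}\,d\lambda\Big)=2\alpha=\frac1{10}.
\]
Lemma~\ref{lem:far}, applied to $\mu_0$, proves (c).

In case (b) we may assume that $|\langle c,c^s\rangle|\le k/20$ for all $s$ and all $c\in\Code$. Indeed, this fails with probability at most $2R|\Code|e^{-k/800}=o(1)$. Fix $u\in[N]$ and $c\in\Code$. Then
\[
D_\theta[f_{x^u\circ c}]=\frac1n\sum_i\phi(w_i)(x^u\circ c)_i
\]
is an average of independent terms in $[-\frac12,\frac12]$. Its mean is zero if $u$ is not among the $u_s$. If $u=u_s$, its mean is $\E[\phi(w_1)z_1^s]\,\langle c,c^s\rangle/k$. As $\phi$ is $\frac12$-Lipschitz, $|\E[\phi(w_1)z_1^s]|\le1/(2\sqrt R)$, so the mean is at most $\beta/2$ in absolute value. A deviation of more than $\beta/2$ has probability at most $2e^{-n\beta^2/2}\le2e^{-q^2/800}$. A union bound over the $N|\Code|=2^{O(q\log q)}$ pairs $(u,c)$ gives $M_{D_\theta}(\beta)=0$ with probability $1-o(1)$.
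\end{proof}

Fix such a list. In the rest of this section we use the notation of Section~\ref{sec:lr} with $W=2$ and $\ell=q$, for a protocol that satisfies
\begin{equation}\label{eq:params}
r\le n,\qquad32q^3\rho^2t\le1,\qquad2^{15}q^3\rho^2rm\le1 .
\end{equation}
Call $u$ \emph{exposed} by a transcript if $\sum_jv_j(x^u\circ c)>1/q$ for some $c\in\cube^k$.

\begin{lemma}\label{lem:few}
Every transcript exposes fewer than $n$ indices.
\end{lemma}
\begin{proof}
Suppose that $n$ distinct indices are exposed, and let $z^1,\dots,z^n$ be vectors $x^u\circ c$ that witness this. Let $\kappa=32nq^2$. Fix $j$, the prefix $\pi_{<j}$ and $d\ge1$, and write $y=y_j$. All expectations $\E_0$ below are conditioned on $\pi_{<j}$.

Let $T$ be a uniformly random subset of $I_j$. A set of size $d$ meets $T$ in exactly one point with probability $d2^{-d}$. Therefore
\[
e_d(z^ly)=\frac{2^d}d\,\E_T\Big[h_l\sum_{i\in T}z^l_iy_i\Big],\qquad\text{where }h_l=e_{d-1}\big((z^l_iy_i)_{i\in I_j\setminus T}\big).
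\]
For fixed $T$, let $y'$ be the part of $y$ outside $T$. Let $\bar y_i=\E_0[y_i\mid y',\pi_j]$ for $i\in T$, and $\bar y_i=0$ for all other $i\in[n]$. Each $h_l$ is a function of $y'$. Jensen's inequality and Lemma~\ref{lem:list}(a) give
\[
\sum_lv_{j,d}(z^l)\le(4\rho^2)^d\,\E_T\E_0\sum_lh_l^2\langle z^l,\bar y\rangle^2\le(4\rho^2)^d\kappa\,\E_T\E_0\Big[\max_lh_l^2\,\|\bar y\|_2^2\Big].
\]
Given $y'$, the message $\pi_j$ is a randomized function of $(y_i)_{i\in T}$. So Lemma~\ref{lem:level} at level one gives $\E_0[\|\bar y\|_2^2\mid y']\le4m$. By \eqref{eq:hyper},
\[
\E_0\max_lh_l^2\le\Big(\sum_l\E_0|h_l|^q\Big)^{2/q}\le n^{2/q}(qt)^{d-1}=4(qt)^{d-1}.
\]
Multiplying by $(2W^2)^d=8^d$ and summing over $d$, we obtain
\[
\sum_lv_j(z^l)\le2^9\kappa\rho^2m\sum_{d\ge1}(32q\rho^2t)^{d-1}\le2^{10}\kappa\rho^2m .
\]
Hence $\sum_l\sum_jv_j(z^l)\le2^{15}nq^2\rho^2rm\le n/q$. This is a contradiction, since each of the $n$ inner sums exceeds $1/q$.
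\end{proof}

Under $P_0$, a random index is therefore exposed with probability at most $1/n$. The next lemma lets us keep this order of magnitude after weighting by the likelihood ratio.

\begin{lemma}\label{lem:moment}
Fix $z$ and a predictable $\tau$ with $\sum_{j\le\tau}v_j(z)\le1/q$ for every transcript. Then $\|G^\tau(z)\|_{L^q(P_0)}\le e^2$.
\end{lemma}
\begin{proof}
For all $x\ge-1$,
\[
(1+x)^q\le1+qx+q^2x^2+(2q|x|)^q .
\]
For $x\le1/q$ this follows from $e^{qx}\le1+qx+q^2x^2$, and for $x>1/q$ from $1+x\le2qx$. Apply it to $x=g_j-1$, which has conditional mean zero and conditional second moment at most $v_j$. By \eqref{eq:hyper} and \eqref{eq:params},
\[
\|\Lambda_j-1\|_{L^q}^2\le\sum_{d\ge1}(q\rho^2t)^d\le\frac1{16q^2}.
\]
Jensen's inequality then gives $\E_0[(2q|g_j-1|)^q\mid\pi_{<j}]\le2^{-q}=1/n$. Thus $\E_0[g_j^q\mid\pi_{<j}]\le1+q^2v_j+1/n$, and \eqref{eq:super} gives $\E_0(G^\tau)^q\le e^{q+1}$.
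\end{proof}

\begin{lemma}\label{lem:step}
Every protocol satisfying \eqref{eq:params} has $d_{TV}(P_{\yes},P_{\no})\le32/n$.
\end{lemma}
\begin{proof}
Let $\tau_u$ be the largest $j'\le r$ such that $\sum_{j\le j'}v_j(x^u\circ c)\le1/q$ for all $c\in\cube^k$. It is predictable and does not depend on $c$. It equals $r$ unless $u$ is exposed.

Draw $\pi\sim P_0$, $u$ and $c$ independently, with either of the two laws for $c$, and evaluate all functions at $x^u\circ c$. Both $G$ and $G^{\tau_u}$ are nonnegative and have mean $1$. By H\"older's inequality and Lemmas~\ref{lem:few} and~\ref{lem:moment},
\[
\E|G-G^{\tau_u}|=2\E(G^{\tau_u}-G)_+\le2\E[G^{\tau_u}\mathbf 1_{u\text{ exposed}}]\le2e^2n^{-1+1/q}=4e^2/n .
\]
Lemma~\ref{lem:stop} gives $\E|G^{\tau_u}-Q^{\tau_u}|\le2/n$, so $\E|G-Q^{\tau_u}|\le32/n$.

For fixed $\pi$ and $u$, $Q^{\tau_u}(x^u\circ c)$ is a polynomial of degree at most $q$ in $c$. It has the same mean over $\Code$ as over $\cube^k$. Therefore $\frac12\E_0|\E_{\yes}G-\E_{\no}G|\le32/n$.
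\end{proof}

\begin{theorem}\label{thm:tight}
For every sufficiently large power of two $n$, there is a property $\mathcal P_X$ of distributions over $[2n]$ such that the following hold.
\begin{itemize}
\item Every one-pass $10^{-3}$-tester with $m$ bits needs $\Omega\big(\frac{n^2}{m\log^{14}n}+\frac n{\log^7n}\big)$ samples.
\item For fixed $\epsilon\in(0,1/2)$ and $m\ge C_\epsilon\log^3n$, there is a one-pass $\epsilon$-tester with $m$ bits and $O\big(\frac{n^2\log^7n}m+n\big)$ samples.
\end{itemize}
\end{theorem}
\begin{proof}
Take $X$ from Lemma~\ref{lem:list}. The upper bound is Lemma~\ref{lem:upper}. By Lemma~\ref{lem:list}(b,c), the acceptance probabilities of a $10^{-3}$-tester under $\Hard(\yes,R)$ and $\Hard(\no,R)$ differ by at least $1/4$. Set
\[
\rho=\frac q{\sqrt R},\qquad t=\Big\lfloor\frac1{32q^3\rho^2}\Big\rfloor,\qquad B=\Big\lfloor\frac1{2^{15}q^3\rho^2}\Big\rfloor .
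\]
Both $t$ and $B$ are $\Theta(n/q^7)$. Every $(r,t,m',\rho)$-protocol with $rm'\le B$ satisfies \eqref{eq:params}, and $32/n\le1/(10R)$. Lemmas~\ref{lem:step} and~\ref{lem:hybrid} give $S>t$ and $Sm>tB/2$.
\end{proof}

\section{Testing decomposable properties in the streaming model}\label{sec:decomp}
We now let $n$ denote an arbitrary domain size.

\begin{theorem}\label{thm:decomp}
For all sufficiently large $L$ and all $n\ge L$, there are two properties of distributions over $[n]$, each $(\gamma,L)$-decomposable for every $\gamma>0$, such that the following hold for every fixed $\epsilon\in(0,10^{-3}]$.
\begin{itemize}
\item For $m\ge C_\epsilon\log^3L$, the one-pass sample complexity of $\epsilon$-testing the first property with $m$ bits is $L^2/m+L$, up to factors polylogarithmic in $L$.
\item The second property is explicit and convex, and its one-pass $\epsilon$-testers satisfy $Sm=\Omega(L^2/\log^9L)$.
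\end{itemize}
\end{theorem}
\begin{proof}
Let $n'$ be the largest power of two with $2n'<L$. Over $[2n']$, take $\mathcal P_X$ from Theorem~\ref{thm:tight}, and $\mathcal P_\F$ with $\F=\{f_z:z\in\Code(n',2\log_2n')\}$. Extend their members by zero to $[n]$. The $2n'$ singletons and the remaining interval form a decomposition. The extension preserves distances, so the lower bounds of Theorems~\ref{thm:tight} and~\ref{thm:explicit} carry over.

For the upper bound, run Algorithm~\ref{alg:test} with distance $\epsilon/2$, and reject if any sample falls outside $[2n']$. This does not affect members of the property. Let $D$ be $\epsilon$-far. If $D$ has mass more than $\epsilon/2$ outside $[2n']$, a sample falls there with probability $1-o(1)$. Otherwise $D$ conditioned on $[2n']$ is $\epsilon/2$-far. Given that no sample falls outside, the samples are independent draws from this conditional distribution, so the algorithm rejects with probability at least $2/3$.
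\end{proof}

\noindent\textbf{Remark.} When all stored bits are counted, $O(nL/m)$ samples cannot suffice for every decomposable property at $m\ll L$, by a standard counting argument. Take $2^{\Omega(L)}$ pairwise far distributions on $L-1$ points, and regard each subset of them as a property. Repeat a tester $O(L)$ times and fix its coins so that it remains correct on all these distributions. The result identifies the subset and has a description of $2^{O(m)}\mathrm{poly}(S,L)$ bits. Most subsets therefore need $m+\log S=\Omega(L)$, and the general bound of \cite{RV23} should be read as not charging for the learned histogram. Such counting yields neither a polynomial trade-off with a matching tester nor a bound for an explicit property.

\section{Conclusion}
At constant distance, a decomposable property can have one-pass sample complexity $\tilde\Theta(L^2/m+L)$, and an explicit convex one can need $\tilde\Omega(L^2/m)$ samples. These bounds meet $nL/m$ when $L=\Theta(n)$, and they exceed the uniformity lower bound once $L\ge\sqrt n\,\mathrm{polylog}(n)$. They do not match $nL/m$ for much smaller $L$, and they say nothing new about particular classes such as monotone distributions. We have not optimized the logarithmic factors or the dependence on $\epsilon$. We also have no matching small-memory tester for the explicit properties. It would be interesting to find an explicit list $X$ for Theorem~\ref{thm:tight}, and to extend the lower bounds to several passes.

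\end{document}
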